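# Sharp Limits on Adapting to Changes in Agent Behavior under Low-Rank or Bounded-Density Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Shishika and Wang adapt a policy to a change in another agent's behavior by differentiating a locally optimal policy in one reference environment. We determine how large a change can be handled from one reference environment, by their method or by any other. Episodes have $H$ stages and total reward in $[0,1]$, and the state space may be infinite. At each stage, the reference transition kernel is dominated by a measure of mass $d$, as is every kernel of rank $d$. The other agent's action probabilities change by factors within $1\pm\Delta$, with $\Delta\le 1/100$. The critical size of the change is $1/\Lambda$, where $\Lambda=\min\{\sqrt H,(dH)^{1/3}\}$.

If both behaviors are known and the dynamics lie in a known finite class, zero-shot adaptation to constant accuracy takes $\exp\Theta(\min\{\Delta^2H,\ \Delta^3dH/\log(2+\Delta^3dH)\})$ reference episodes in the worst case, up to polynomial factors. If the new behavior is unknown, direct transfer has error $O(\Delta\Lambda)$. Beating $\min\{1,\Delta\Lambda\}$ by a large constant factor can take as many target episodes as tabular learning from scratch, up to logarithms. For analytic policy families with bounded relative derivatives and curvature $m=O(\Lambda^2)$ at the reference optimum, the sensitivity expansion has worst-case radius of convergence $\Theta(m^2/\Lambda^5)$. The upper bounds hold for all $d$. The lower bounds use stage-dependent dynamics and require large $H$ and $d\ge H^\alpha$ for a fixed $\alpha>0$.

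## I. Introduction

A policy trained against one opponent or teammate will later meet others. Shi, Shishika and Wang [1] avoid retraining by predicting the new policy from its derivative with respect to a behavioral parameter. They estimate this derivative by finite-depth propagation in the reference environment and bound the truncation error. The prediction needs the reference model and is justified only for a sufficiently small change. This leaves open how large a change one reference environment can prepare the learner for, and with how much data.

Suppose each action probability of the other agent changes by a factor within $1\pm\Delta$. The likelihood ratio of a trajectory has second moment at most $e^{\Delta^2H}$, so changes of size $H^{-1/2}$ are manageable. Beyond this size, the two trajectory distributions can be nearly singular. However, the learner needs to cover only the target's *states*, and a Markov system may be unable to accumulate the small biases in its state. We quantify this effect for general state spaces. For example, with transitions of rank $H^{1/5}$ and $\Delta=H^{-2/5}$, the likelihood-ratio bound is $\exp(H^{1/5})$, yet polynomially many reference episodes suffice.

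*Literature review:* Lower bounds for learning with an approximate model or a reference policy appear in [2], [3], [4]. The closest is by Qu et al. [4]. They show that source data do not improve the tabular minimax rate once an unknown total-variation shift is large relative to the desired accuracy. A change in the mixing weight between two agent policies, as in [1], is instead a multiplicative shift, and its threshold is different. Reward-free exploration [5], [6] learns a model that is accurate in the explored environment, but not necessarily after another agent changes. Our parameter $d$ is the pushforward coverability coefficient [7], and our exploration step uses a coverability potential as in [8].

Multiplicative perturbations have also been studied outside reinforcement learning. O'Cinneide [9] treats stationary distributions of finite chains. Mertens and Zamir [10] determine the $\sqrt H$ growth of the variation of a bounded martingale. In the *coin problem*, a finite-state program must detect a small bias from $n$ tosses. Constant width detects only inverse-polylogarithmic biases [11], [12]. Braverman, Garg and Zamir [13] show that the required width passes from logarithmic to polynomial at bias $n^{-1/3}$. The exponent $1/3$ for finite-state systems is therefore theirs, and our hard instances adapt their recursion without a stack. Lemma 1 uses the two potentials of the maximum-overhang argument of Paterson et al. [14]. The cube-root bounds in [13], [14] count states or moves, so they do not cover kernels on infinite spaces, and they do not address learning or optimal policies.

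***Contributions.*** The upper bounds hold under Assumption 1 below, and the lower bounds under Condition (L).

(i) *The cost of zero-shot adaptation.* For known behaviors and any finite class of dynamics, we bound the number of reference episodes needed, and show that the exponent is optimal up to a constant factor. The main tool is a change-of-measure inequality for dominated kernels on general state spaces.

(ii) *A threshold for fine-tuning.* For an unknown change, no target data are needed at accuracy $\varepsilon\ge74\Delta\Lambda$. At accuracy $\varepsilon\le c\min\{1,\Delta\Lambda\}$, complete knowledge of the reference environment saves at most logarithmic factors in the tabular worst case.

(iii) *The range of policy sensitivity.* Under the analyticity condition in Assumption 2, we find the worst-case radius of convergence of the policy expansion. We also give guarantees for finite changes at every order, and bound the finite-depth errors with an inexact critic.

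## II. Problem Formulation

### A. Interactive-Agent MDP

We use the model of [1] and allow all components to depend on the stage $t\in\{0,\dots,H-1\}$. The state space $\mathcal S$ is a Borel space. Both action sets are finite, and the learner has $A$ actions. An episode starts at $s_0\sim\rho_0$, and each stage proceeds as

$$a_{\mathsf L}\sim\pi_t(\cdot\mid s),\quad \tilde s\sim P^{\mathsf L}_t(\cdot\mid s,a_{\mathsf L}),\quad a_{\mathsf O}\sim\psi_t(\cdot\mid\tilde s),\quad s'\sim P_t^{\mathsf O}(\cdot\mid\tilde s,a_{\mathsf O}).$$

The learner observes all these variables. It knows $\rho_0$ and the rewards $r_t(s,a_{\mathsf L},s')\ge0$. The rewards include any discounting and sum to at most $1$ along every sequence of consecutive transitions.

The *reference* and *target* environments share the physical model $(P^{\mathsf L},P^{\mathsf O})$ and use the behaviors $\psi_{\rm old}$ and $\psi_{\rm new}$. We write $J_{\rm old}(\pi)$ and $J_{\rm new}(\pi)$ for the expected returns of a Markov policy. Let $P_{{\rm old},t}(ds'\mid s,a_{\mathsf L})$ be the kernel induced by $\psi_{\rm old}$.

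**Assumption 1 (Relative Change and Dominated Transitions).**

(i) $|\psi_{\rm new}-\psi_{\rm old}|\le\Delta\,\psi_{\rm old}$ entrywise, where $0<\Delta\le1/100$.

(ii) For each $t$ there is a measure $\nu_t$ with $\nu_t(\mathcal S)\le d$ and $P_{{\rm old},t}(\cdot\mid s,a_{\mathsf L})\le\nu_t$ for all $s,a_{\mathsf L}$. The learner need not know $\nu_t$.

The mixture $(1-\kappa)\psi_0+\kappa\psi_1$ of [1] has relative change at most $|\Delta\kappa|/\min\{\kappa_{\rm old},1-\kappa_{\rm old}\}$. Part (ii) holds with $d$ states per stage, or with transition densities bounded by $d$ relative to a probability measure. It also holds if the transition laws of each stage span a space of dimension at most $d$. Indeed, choose a basis of maximal volume from their closure [15]. By Cramer's rule, every law has coefficients in $[-1,1]$, so the sum of the basis dominates it.

For any fixed Markov policy, the closed-loop kernels $K_t$ of the reference and $K_t'$ of the target satisfy

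$$K_t(s,\cdot)\le\nu_t,\qquad |K'_t-K_t|\le\Delta K_t. \tag{1}$$

For an accuracy $0<\varepsilon\le1/6$, put $\ell=\log(4/\varepsilon)$ and $x=\Delta^3dH$, and define

$$\Lambda_n=\min\{\sqrt n,(dn)^{1/3}\},\qquad \Lambda=\Lambda_H,\qquad \mathcal E=\min\Big\{\Delta^2H,\ \frac{x}{\log(2+x/\ell)}\Big\}.$$

**Condition (L).** For a fixed $\alpha\in(0,1]$, $d\ge H^\alpha$ is an integer and $H\ge H_0(\alpha)$ is sufficiently large.

This condition is used only for lower bounds. The positive constants $c,C$ may change from line to line. They are absolute in upper bounds and depend only on $\alpha$ in lower bounds.

### B. Sensitivity-Based Adaptation

For parameterized policies $\pi_\theta$ and $\psi_\kappa$, let $J(\theta;\kappa)$ be the return. Write $(\theta_0,\kappa_0)$ for the reference point, so that $\psi_{\rm old}=\psi_{\kappa_0}$. Let $\mathbf H_{\rm old}=\nabla^2_{\theta\theta}J$ and $\mathbf M_{\rm old}=\nabla^2_{\theta\kappa}J$ at this point.

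**Assumption 2 (Analytic Families).** The action probabilities extend holomorphically to the complex Euclidean unit balls around $\theta_0$ and $\kappa_0$, where

$$|\pi_\theta-\pi_{\theta_0}|\le\|\theta-\theta_0\|\,\pi_{\theta_0},\qquad|\psi_\kappa-\psi_{\kappa_0}|\le\|\kappa-\kappa_0\|\,\psi_{\kappa_0}.$$

Moreover, $\nabla_\theta J(\theta_0;\kappa_0)=0$ and $\mathbf H_{\rm old}\preceq-mI$ for some $m>0$.

After rescaling the parameters, the displayed inequalities hold for interior mixtures and for softmax policies with bounded linear features. They are stronger than the total-variation conditions in [1].

The initialization of [1] approximates $\theta_0-\mathbf H_{\rm old}^{-1}\mathbf M_{\rm old}\Delta\kappa$, the first Taylor polynomial of the stationary branch $\theta^\star(\kappa)$. With exact expectations over $\rho_0$, its depth-$\mathcal T$ estimates $\widehat{\mathbf H}^{(\mathcal T)}$ and $\widehat{\mathbf M}^{(\mathcal T)}$ are the corresponding second derivatives of

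$$J^{(\mathcal T)}(\theta;\kappa)=\mathbb E_{\theta,\kappa}\Big[\sum_{t<\mathcal T}r_t+\widehat V_{\mathcal T}(s_{\mathcal T})\Big].$$

Here $\widehat V_{\mathcal T}$ is a fixed estimate of the reference value function $V_{\mathcal T}$.

### C. Problem of Interest

An algorithm *succeeds* if, with probability at least $3/4$, it outputs a Markov policy that is $\varepsilon$-optimal in the target. It may collect its episodes adaptively.

**Problem 1 (Reach of One Reference Environment).**

(i) Both behaviors are known, and the physical model is an unknown member of a known finite class $\mathfrak M$. How many reference episodes are needed to succeed without target data?

(ii) The reference environment is known, and $\psi_{\rm new}$ is unknown. How many target episodes are needed?

(iii) For how large a change does the Taylor expansion of $\theta^\star(\kappa)$ converge?

## III. Method

We state three inequalities for dominated kernels and then give the zero-shot procedure. The inequalities are proved in the Appendix.

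### A. Variation of Value Processes

A relative change of size $\Delta$ in one transition shifts the expected next value by at most $\Delta$ times its mean absolute increment. The first lemma bounds the sum of these increments.

**Lemma 1 (Variation).** Let $X_0,\dots,X_n$ be a Markov chain with kernels $K_t(s,\cdot)\le\nu_t$, where $\nu_t(\mathcal S)\le d$. Let $Y_t=f_t(X_t)$ for real functions $|f_t|\le1$. Put $I_t=Y_{t+1}-Y_t$ and $b_t=\mathbb E[I_t\mid X_t]$, and suppose $\sum_t\mathbb E|b_t|\le1$. Then

$$\sum_{t<n}\mathbb E|I_t|\le6\Lambda_n. \tag{2}$$

If the state space is finite, define for each node $v=(t,s)$ the quantities $p_v=\mathbb P(X_t=s)$ and $e_v=\mathbb E[|I_t|\mid X_t=s]$. Then also

$$\sum_v(p_ve_v)^{3/2}\le\sqrt{12}. \tag{3}$$

Because Lemma 1 permits a drift, it can be applied to the perturbed value function itself. Doing so for complex perturbations controls derivatives of all orders.

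**Lemma 2 (Complex Perturbations).** Let $K_t$, $t<H$, be as in Lemma 1. Let $\bar r_t\ge0$ be stage rewards with value functions $V_t\le1$, and put $R_{\mathcal T}=\sup_{t\ge\mathcal T,\,s}V_t(s)$. Let $K_t'$ be complex kernels of total mass $1$, and let $\bar r_t'$ be complex rewards, with

$$|K_t'-K_t|\le\delta K_t,\qquad|\bar r_t'-\bar r_t|\le\delta\bar r_t,\qquad\delta\le\frac1{24\Lambda}.$$

Define $V_t'=\bar r_t'+K_t'V'_{t+1}$ and $V_H'=0$. Then, for every $0\le\mathcal T\le H$ and bounded $\varphi$,

$$|V_0'|\le3,\qquad|V'_{\mathcal T}-V_{\mathcal T}|\le37\delta\Lambda_{H-\mathcal T}R_{\mathcal T},\qquad|K_0'\cdots K'_{\mathcal T-1}\varphi|\le2\sup|\varphi|.$$

### B. Change of Measure for Rare Events

Learning from reference data requires a bound of a different kind. States that are likely in the target must not be too rare in the reference, even when $\Delta\Lambda$ is large.

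**Lemma 3 (Rare Events).** Consider two $H$-step chains with the same initial law. Suppose their kernels satisfy (1), with $\nu_t(\mathcal S)\le d$ and $0<\Delta\le1/100$. Let $p$ and $p'$ be their probabilities of ending in a given set. If $p'\ge e^{-\ell}$ for some $\ell>0$, then

$$\log\frac1p\le\min\Big\{2\ell+\Delta^2H,\ \frac{4804\,x}{\log(1+x/\ell)}\Big\},\qquad x=\Delta^3dH. \tag{4}$$

The proof runs independent copies of the target chain conditioned on the event. It follows the copy whose reference probability of completing the event is smallest. Small steps are limited by the mass of $\nu_t$, and large steps overtake other copies, which slows the minimum. Averaging over the number of copies gives the logarithm in the denominator.

### C. Zero-Shot Adaptation Procedure

With $d+1$ in place of $d$, the right side of (4) is at most $C_1(\ell+\mathcal E)$ for an absolute constant $C_1$. This follows by treating $x\le\ell$ and $x>\ell$ separately. Set

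$$p_0=e^{-C_1(\ell+\mathcal E)},\quad\lambda=\frac{\varepsilon}{8H},\quad\beta=\frac{\lambda p_0}{8H},\quad k_*=\Big\lceil\frac{2dAH^2}\beta\Big\rceil,\quad\beta'=\frac{\beta}{4Hk_*},$$

and $n_*=\lceil2\beta'^{-2}\log(8k_*|\mathfrak M|^2)\rceil$. Let $\mathbb P_M^\pi$ be the trajectory law of a model $M$ under $\pi$ and $\psi_{\rm old}$. Initially all models survive. Repeat the following for at most $k_*$ rounds.

1. Find a Markov policy $\pi$ and survivors $M,M'$ with $\mathrm{TV}(\mathbb P_M^\pi,\mathbb P^\pi_{M'})>2\beta$. Stop if there are none.
2. Run $\pi$ for $n_*$ reference episodes.
3. For every pair of models, fix an event attaining their total-variation distance under $\pi$. Discard each model whose probability for one of these events differs from the empirical frequency by more than $\beta'/2$. This is the Scheffé test [16].

Finally, choose any survivor $\widehat M$ and output its optimal policy against $\psi_{\rm new}$. If no model survives, output any policy.

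## IV. Adaptation Error Analysis

### A. Adaptation from Reference Data

**Theorem 1 (Zero-Shot Adaptation).** Suppose that both behaviors are known, and that the true model belongs to $\mathfrak M$ and satisfies Assumption 1. Then the procedure succeeds using no target episodes and at most

$$(dAH/\varepsilon)^C\,e^{C\mathcal E}\,\log(2|\mathfrak M|)$$

reference episodes.

*Proof.* The number of episodes is at most $k_*n_*$, which has the stated form. Let $M_*$ be the true model. By Hoeffding's inequality and a union bound, $M_*$ survives all rounds with probability at least $3/4$. We work on this event. Every survivor of a round with policy $\pi$ then satisfies $\mathrm{TV}(\mathbb P_M^\pi,\mathbb P^\pi_{M_*})\le\beta'$.

Let $e_t^M(s,a_{\mathsf L})$ be the total-variation distance between the laws of $(\tilde s,a_{\mathsf O},s')$ under $M$ and $M_*$, both with $\psi_{\rm old}$. Let $\mu_t^\pi$ be the true reference law of $(s_t,a_{\mathsf L,t})$. Stagewise coupling and the triangle inequality give, respectively,

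$$\mathrm{TV}(\mathbb P_M^\pi,\mathbb P_{M_*}^\pi)\le\sum_t\mu_t^\pi(e_t^M),\qquad\mu_t^\pi(e_t^M)\le2\,\mathrm{TV}(\mathbb P_M^\pi,\mathbb P_{M_*}^\pi). \tag{5}$$

*The procedure stops in Step 1.* Let $\pi_k$ be the policy of round $k$. Let $\Psi_k$ be the sum over $t$ of the mass of the smallest measure dominating $\mu_t^{\pi_1},\dots,\mu_t^{\pi_k}$. The law of $s_t$ is dominated by $\nu_{t-1}$, or by $\rho_0$ when $t=0$. Hence $\Psi_k\le dAH$.

In round $k$, some survivor $M$ is at distance more than $\beta$ from $M_*$ under $\pi_k$. By (5), there is a stage $t$ with $\mu_t^{\pi_k}(e_t^M)>\beta/H$, while $\mu_t^{\pi_i}(e_t^M)\le2\beta'$ for $i<k$. Since $0\le e_t^M\le1$,

$$\Psi_k-\Psi_{k-1}>\beta/H-2k_*\beta'=\beta/(2H).$$

Thus there are fewer than $k_*$ rounds. At termination, (5) gives $\mu_t^\pi(e_t^{\widehat M})\le4\beta$ for every $t$ and every Markov policy $\pi$.

*The model remains accurate in the target.* Fix $\pi$. Call a state *bad* at stage $t$ if the $\pi_t$-average of $e_t^{\widehat M}$ there exceeds $\lambda$. By Markov's inequality, a reference episode visits a bad state with probability at most $4H\beta/\lambda<p_0$.

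In both closed-loop chains, redirect bad states to a new absorbing state. This preserves (1), with mass $d+1$. By Lemma 3, a target episode visits a bad state with probability less than $e^{-\ell}=\varepsilon/4$.

Passing to $\psi_{\rm new}$ multiplies the stage laws of both models by the same density, which is at most $2$. At a state that is not bad, their coupling therefore fails with probability at most $2\lambda$. The target returns of $\pi$ under $\widehat M$ and $M_*$ thus differ by at most $\varepsilon/4+2H\lambda=\varepsilon/2$. This holds for every $\pi$, so the output is $\varepsilon$-optimal. ∎

### B. Direct Transfer and Policy Sensitivity

**Theorem 2 (Transfer and Sensitivity).** Suppose Assumption 1(ii) holds. Here $d=\infty$ is allowed and imposes no restriction.

(i) Under Assumption 1(i), an optimal Markov policy of the reference is $74\Delta\Lambda$-optimal in the target.

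(ii) Under Assumption 2, $\|\mathbf H_{\rm old}\|_2$ and $\|\mathbf M_{\rm old}\|_2$ are at most $C\Lambda^2$. With $R_{\mathcal T}$ as in Lemma 2,

$$\|\widehat{\mathbf H}^{(\mathcal T)}-\mathbf H_{\rm old}\|_2+\|\widehat{\mathbf M}^{(\mathcal T)}-\mathbf M_{\rm old}\|_2\le C\Lambda\Lambda_{H-\mathcal T}R_{\mathcal T}+C\Lambda^2\sup|\widehat V_{\mathcal T}-V_{\mathcal T}|.$$

(iii) Under Assumption 2, the branch $\theta^\star(\kappa)$ is holomorphic for $\|\Delta\kappa\|<\rho_*:=c\,m^2/\Lambda^5$. For real $\kappa$ in this ball, it is a strict local maximizer. If $\|\Delta\kappa\|\le\rho_*/2$, its Taylor polynomial $\theta^{[k]}$ of any degree $k\ge0$ satisfies

$$\big|J(\theta^\star(\kappa);\kappa)-J(\theta^{[k]}(\kappa);\kappa)\big|\le C\,\frac{m^2}{\Lambda^4}\Big(\frac{\|\Delta\kappa\|}{\rho_*}\Big)^{2k+2}.$$

*Proof.* (i) If $\Delta>1/(24\Lambda)$, the claim is trivial. Otherwise, Lemma 2 gives $|J_{\rm new}(\pi)-J_{\rm old}(\pi)|\le37\Delta\Lambda$ for every Markov policy. Apply this to the optimal policies of the two environments.

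(ii) Let $\rho=1/(50\Lambda)$, and consider complex $\theta,\kappa$ each within $\rho$ of its reference value. The closed-loop kernels and expected stage rewards satisfy Lemma 2 with $\delta=2\rho+\rho^2\le1/(24\Lambda)$. Hence $J$ is holomorphic there, with $|J|\le3$. Moreover,

$$|J-J^{(\mathcal T)}|=\big|\rho_0K'_0\cdots K'_{\mathcal T-1}(V'_{\mathcal T}-\widehat V_{\mathcal T})\big|\le74\delta\Lambda_{H-\mathcal T}R_{\mathcal T}+2\sup|\widehat V_{\mathcal T}-V_{\mathcal T}|.$$

Cauchy's estimates for second derivatives multiply these bounds by $C/\rho^2$.

(iii) Put $\mathcal J(u,v)=J(\theta_0+\rho u;\kappa_0+\rho v)$ and $\mu=m/\Lambda^2$. By (ii), $\mu\le C$. By Cauchy's estimates, the derivatives of $\mathcal J$ up to order three have norm at most $C$ when $\|u\|,\|v\|\le1/2$. The matrix $B=\nabla^2_{uu}\mathcal J(0,0)$ satisfies $B\preceq-(\mu/2500)I$.

Consider the map $u\mapsto u-B^{-1}\nabla_u\mathcal J(u,v)$. Its derivative has norm at most $C(\|u\|+\|v\|)/\mu$, and it moves $0$ by at most $C\|v\|/\mu$. Choose $c_1$ small and then $c_2$ small. For $\|v\|<c_2\mu^2$, the map is a $\frac12$-contraction of the ball $\|u\|\le c_1\mu$ into itself. Its iterates from $0$ converge uniformly, so the fixed point $u^\star(v)$ is holomorphic. For real $v$, the fixed point is real and the Hessian there is negative definite. This gives $\rho_*=c_2\mu^2\rho$.

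Apply Cauchy's estimates on the complex line through $v$. The degree-$k$ remainder of $u^\star$ is at most $2c_1\mu(\|\Delta\kappa\|/\rho_*)^{k+1}$. The gradient $\nabla_u\mathcal J$ vanishes at $u^\star(v)$, so the difference in return is at most $C$ times the square of this remainder. ∎

**Remark 1.** Take undiscounted stage rewards at most $1/H$, an exact critic, and $\mathcal T\le H/2$. The truncation bounds in [1] are then of order $H^2$. Under our stronger assumptions, part (ii) gives order $\min\{H,(dH)^{2/3}\}$. □

## V. Matching Lower Bounds

### A. Amplifying a Small Behavioral Change

A *program* is a layered finite Markov chain in which each node may read a fresh coin with values $\pm1$. The next node is a random function of the current node and that coin. The last layer is the output. The *width* is the largest layer size, and the *length* is the number of transitions. A program of width at most $d$ defines an environment satisfying Assumption 1(ii), with either agent's actions serving as coins.

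The outputs of an inner program, of width $w$ and length $h$, can serve as the coins of an outer program, of width $w_0$ and length $h_0$. Fix $j\ge1$, and simulate each outer layer in $\lceil w_0/j\rceil$ phases of $h$ steps. In each phase, up to $j$ outer nodes receive their own copies of the inner program. A run at one of these nodes executes its copy and then makes the outer transition. A run at any other node of the current or next outer layer waits. The combined program has

$$\text{width}\le2w_0+jw,\qquad\text{length}\le h_0\lceil w_0/j\rceil h. \tag{6}$$

Using time in place of a stack follows [13].

**Lemma 4 (Amplifier).** Under (L), for every integer $1\le g\le\sqrt H$ there is a program with output $\pm1$ that reads at most $g^2$ coins per run. Its width $w$ and length $h$ satisfy

$$w\le\min\{d/6,Cg\},\qquad h\le C(g^2+g^3/d),\qquad wh\le Cg^3.$$

If the coins have mean $\beta$, the mean output is a polynomial $F(\beta)$ with

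$$cg\beta\le F(\beta)\le g\beta\qquad(0\le\beta\le1/g).$$

*Proof.* An *$n$-counter* sums coins until the sum reaches $\pm n$ or $n^2$ coins have been read. It outputs a sign whose mean is the sum divided by $n$. Its width is at most $3n$, and its length is $n^2$.

If it reads $\tau$ coins, Wald's identity gives mean output $\beta\,\mathbb E\tau/n$. Suppose $0\le\beta\le1/n$. During the first $n^2/8$ steps the drift is at most $n/8$. By Kolmogorov's inequality, the counter stops in that time with probability at most $8/49$. Thus its mean output lies in $[n\beta/16,\,n\beta]$.

Let $n_0=\lfloor d/36\rfloor$. If $g\le n_0$, use a $g$-counter. Otherwise, put $r=\lceil1/\alpha\rceil$ and $n_1=\lfloor(g/n_0)^{1/r}\rfloor\le\sqrt d$. Start with an $n_0$-counter. Then, $r$ times, feed the current program into an $n_1$-counter using (6) with $j=1$.

The resulting width is at most $3n_0+6r\sqrt d\le d/6$. The length is at most $n_0^2(3n_1^3)^r\le Cg^3/d$. Also $2^{-r}g\le n_0n_1^r\le g$. Hence at most $g^2$ coins are read, and for $\beta\le1/g$ each $n$-counter receives coins of mean at most $1/n$. Multiplying the gains proves the bounds on $F$. ∎

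### B. Hard Environments

**Theorem 3 (Lower Bounds).** Assume (L). The following hold with binary actions and at most $d$ states per stage.

(i) *Reference data.* If $\mathcal E\ge C\ell$, there are known behaviors and a class of two models, satisfying Assumption 1, for which every successful zero-shot algorithm needs $e^{c\mathcal E}$ reference episodes.

(ii) *Target data.* Suppose $\varepsilon\le c\min\{1,\Delta\Lambda\}$. There is a known reference environment for which every algorithm that succeeds for all $\psi_{\rm new}$ satisfying Assumption 1(i) needs $c\,dH/\varepsilon^2$ target episodes.

(iii) *Sensitivity.* If $0<m\le c\Lambda^2$, there is a family with scalar $\theta,\kappa$, satisfying Assumption 2, for which the Taylor series of $\theta^\star(\kappa)$ has radius of convergence at most $Cm^2/\Lambda^5$.

*Proof.* In each construction the reference agent tosses a fair coin. Programs are padded with idle stages, and reward is paid only at the last stage.

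**(i)** The target agent tosses a coin of mean $\Delta$. Take the amplifier with $g=\lfloor1/\Delta\rfloor$, which is at most $\sqrt H$ because $\mathcal E\ge1$. Its outputs $\xi_i$ are fair in the reference and have mean at least a constant $\beta_0>0$ in the target.

Put $L=\lceil2/\beta_0\rceil$. On a block of $k$ outputs, run the cumulative-sum test [17]

$$Z_0=0,\qquad Z_i=\max\{0,\ Z_{i-1}+1-L\xi_i\}.$$

The block *passes* if $Z_i<z:=\lceil(L^2/2)\log(2k)\rceil$ throughout.

In the target, the increments $1-L\xi_i$ have mean at most $-1$. Hoeffding's lemma gives $\mathbb E\exp(2(1-L\xi_i)/L^2)\le1$. By the maximal inequality and a union bound over starting times, the block fails with probability at most $ke^{-2z/L^2}\le1/2$.

In the reference, take $k$ large enough that $z\le k/2$. Passing then requires $\sum_i\xi_i>k/(2L)$, which has probability at most $e^{-k/(8L^2)}$.

Accept if $b=\lfloor\log_2(1/(3\varepsilon))\rfloor$ consecutive blocks pass. Note that $\ell/4\le b\le2\ell$. Take $k=\lfloor c_3\mathcal E/b\rfloor$ for a small constant $c_3$. The hypothesis $\mathcal E\ge C\ell$ makes $k$ sufficiently large. The target and reference acceptance probabilities satisfy

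$$p'\ge2^{-b}\ge3\varepsilon,\qquad p\le e^{-c\mathcal E}.$$

The test has width $O(\log k)$. Combine it with the amplifier using $j=\lfloor d/(2w)\rfloor$. By (6), the width is at most $d$, and the length is at most

$$Cbk\Big(\Delta^{-2}+\frac{\Delta^{-3}\log k}{d}\Big)\le2Cc_3H\le H-1.$$

Here we used $bk\le c_3\mathcal E$ and $k\le2+x/\ell$.

After acceptance, the learner makes one binary choice. It moves to a state with reward $1$ exactly when this choice matches a hidden bit, which is the only difference between the two models. Earlier actions have no effect.

For any policy, the target regrets in the two models sum to $p'>2\varepsilon$. A successful algorithm must therefore distinguish the models, so their data laws must be at total-variation distance at least $1/2$. With $n$ reference episodes, this distance is at most $np$. Thus $n\ge1/(2p)$.

**(ii)** Take the amplifier with $g=\lfloor c_4\Lambda\rfloor$, where $c_4$ is small enough that $h\le H/3$. Give each reading node $v$ its own coin mean. Let $\omega_v$ be the derivative of the mean output with respect to that mean, evaluated at fair coins. Then $\sum_v\omega_v=F'(0)\ge cg$.

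Apply (3) to the conditional mean of the output, which is a martingale. Since $|\omega_v|\le p_ve_v$, we obtain $\sum_v|\omega_v|^{3/2}\le\sqrt{12}$. There are at most $Cg^3$ nodes. For small $c_5$, the set $U=\{v:\omega_v\ge c_5/g^2\}$ therefore carries total weight at least $cg/2$. Hölder's inequality gives $|U|\ge cg^3$.

The environment starts in one of $j=\lfloor d/(2w)\rfloor$ disjoint copies of the amplifier, chosen uniformly. It pays $(1+\text{output})/2$. Let $U^*$ be the union of the copies of $U$. Then

$$|U^*|\ge cg^3d/w\ge c\max\{g^3,g^2d\}\ge c\,dH.$$

At a reading node $v$, the learner chooses $a_{\mathsf L}=\pm1$, and the intermediate state is $(v,a_{\mathsf L})$. For $\sigma\in\{\pm1\}^{U^*}$, the target coin has mean $\delta\sigma_va_{\mathsf L}$ on $U^*$ and is fair elsewhere. Take $\delta=C_2\varepsilon/\Lambda$ for a large constant $C_2$. The hypothesis on $\varepsilon$ ensures $\delta\le\min\{\Delta,1/(48\Lambda)\}$.

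Let $\bar a_v$ be a policy's mean action at $v$. Multiply all coin means by a complex number $\zeta$. By Lemma 2, the return is bounded by $3$ for $|\zeta|\le1/(24\delta\Lambda)$. Cauchy's estimates give

$$J_{\rm new}(\pi)=\frac12+\frac{\delta}{2j}\sum_{v\in U^*}\omega_v\sigma_v\bar a_v+O(\delta^2\Lambda^2).$$

Compare with the policy $\bar a=\sigma$. The regret is at least

$$c\,\delta\Lambda\operatorname*{avg}_{v\in U^*}(1-\sigma_v\bar a_v)-C\delta^2\Lambda^2.$$

For large $C_2$ and small $\varepsilon$, every $\varepsilon$-optimal policy therefore has $\operatorname{avg}_v\sigma_v\bar a_v\ge3/4$. With $\sigma$ uniform, a successful algorithm has $\mathbb E\operatorname{avg}_v\sigma_v\bar a_v\ge\frac9{16}-\frac14=\frac5{16}$.

We finish with Assouad's argument. Let $N_v$ count the visits to $v$ in $n$ target episodes, so that $\sum_vN_v\le ng^2$. Flipping $\sigma_v$ changes the data law by relative entropy at most $3\delta^2\mathbb E_\sigma N_v$. Also, $\mathbb E[\sigma_v\bar a_v]$ is at most the average total-variation distance caused by this flip. Pinsker's and Jensen's inequalities yield

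$$\frac5{16}\le\sqrt{\frac{3\delta^2ng^2}{2|U^*|}}.$$

Since $\delta g\le C_2\varepsilon$, we conclude that $n\ge c\,dH/\varepsilon^2$.

**(iii)** Let the two agents toss coins of means $\theta$ and $\kappa$, with $\theta_0=\kappa_0=0$. Use the amplifier from (ii), and put $\mu_1=3m/F'(0)^2\le Cm/\Lambda^2$. The hypothesis on $m$ makes $\mu_1$ small.

Choose uniformly among the monomials $-\mu_1F(\theta)^2$, $F(\theta)^3$ and $F(\theta)F(\kappa)$. Run one amplifier for each factor in sequence, storing the chosen monomial and the product of the outputs. Pay $(1+\text{coefficient}\times\text{product})/2$. This uses width at most $6w\le d$ and length at most $3h\le H$, and gives

$$J(\theta;\kappa)=\tfrac12+\tfrac16\big(-\mu_1F(\theta)^2+F(\theta)^3+F(\theta)F(\kappa)\big).$$

Assumption 2 holds with $\mathbf H_{\rm old}=-m$. Since $F'(0)\ne0$, stationarity near $0$ reads

$$3F(\theta^\star)^2-2\mu_1F(\theta^\star)+F(\kappa)=0.$$

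This identity persists throughout the disk of convergence of $\theta^\star$. For real $\kappa$ in that disk, $F(\theta^\star)$ is real, so $F(\kappa)\le\mu_1^2/3$. By Lemma 4, this inequality fails at $\kappa=C\mu_1^2/g$, which is at most $1/g$. The radius is therefore at most $C\mu_1^2/g\le Cm^2/\Lambda^5$. ∎

With $d$ states per stage, two actions and total reward in $[0,1]$, learning from scratch takes $\widetilde O(dH/\varepsilon^2)$ episodes [18]. Thus Theorems 2(i) and 3(ii) place the transition from no target data to the full learning cost within a constant factor of $\varepsilon=\min\{1,\Delta\Lambda\}$. Theorems 1 and 3(i) locate the zero-shot threshold.

**Corollary 1 (Zero-Shot Threshold).** Fix $\varepsilon$, and assume (L) and Assumption 1. Let $d$, $A\ge2$ and $\log|\mathfrak M|$ be polynomially bounded in $H$, with $|\mathfrak M|\ge2$. The worst-case number of reference episodes in Problem 1(i) is polynomial in $H$ if and only if

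$$\Delta=O\left(\max\left\{\Big(\frac{\log H}{H}\Big)^{1/2},\ \Big(\frac{\log H\,\log\log H}{dH}\Big)^{1/3}\right\}\right).$$

*Proof.* By Theorems 1 and 3(i), the number is polynomial exactly when $\mathcal E=O(\log H)$. Moreover, $x/\log(2+x/\ell)=O(\log H)$ exactly when $x=O(\log H\log\log H)$. ∎

## VI. Conclusion

For relative changes in another agent's behavior and dominated transitions, the scale $\Lambda=\min\{\sqrt H,(dH)^{1/3}\}$ governs zero-shot learning, fine-tuning and sensitivity-based adaptation. When $d\ll\sqrt H$, one reference environment supports larger changes than trajectory likelihood ratios indicate, even on infinite state spaces.

*Limitations:* The lower bounds are worst-case statements that require $d\ge H^\alpha$ and stage-dependent dynamics. Better bounds may hold for smaller $d$ or for stationary models. The zero-shot procedure is not computationally efficient, and its polynomial factors are not optimized. Deterministic belief updates, as in the game of [1], can make $d$ very large or infinite. In that case Theorem 2 still applies with $\Lambda=\sqrt H$, but Theorem 1 gives no useful bound.

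## Appendix

### Proof of Lemma 1

Summing $Y_{t+1}^2-Y_t^2=I_t^2+2Y_tI_t$ gives

$$\sum_t\mathbb EI_t^2\le3. \tag{7}$$

Hence $\sum_t\mathbb E|I_t|\le\sqrt{3n}$, without any domination assumption.

Write $[y,z]$ for the closed interval between $y$ and $z$, in either order. With $\operatorname{sgn}0=0$,

$$|z-y'|\ge|y-y'|+\operatorname{sgn}(y-y')(z-y)+|z-y'|\,\mathbf 1\{y'\in[y,z]\}. \tag{8}$$

Let $\mu_t$ be the law of $Y_t$, and define

$$G_t(y,z)=\int_{[y,z]}|z-y'|\,\mu_t(dy'),\qquad\Gamma_t=G_t(Y_t,Y_{t+1}).$$

Take an independent copy $Y'$ of the process. Advance $Y$ by one step using (8). Then advance $Y'$, using (8) without its last term. This gives

$$\mathbb E|Y_{t+1}-Y'_{t+1}|\ge\mathbb E|Y_t-Y_t'|+\mathbb E\Gamma_t-2\mathbb E|b_t|.$$

Summing over $t$ yields

$$\sum_t\mathbb E\Gamma_t\le4. \tag{9}$$

Fix $z$ and $\lambda>0$. On either side of $z$, the set $\{y:G_t(y,z)\le\lambda\}$ is an increasing union of intervals $[y,z]$. Each such interval has mass at most $\lambda$ under $|z-y'|\mu_t(dy')$. Therefore

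$$\int|z-y|\,\mathbf 1\{G_t(y,z)\le\lambda\}\,\mu_t(dy)\le2\lambda.$$

Replacing $K_t$ by $\nu_t$ and applying Fubini's theorem gives $\mathbb E[|I_t|;\Gamma_t\le\lambda]\le2\lambda d$. On the complementary events, use Cauchy–Schwarz with (7), and Markov's inequality with (9). We obtain

$$\sum_t\mathbb E|I_t|\le2\lambda dn+\sqrt{12/\lambda}.$$

The choice $\lambda=(dn)^{-2/3}$ proves (2).

In the finite case, $\Gamma_t\ge p_v|I_t|$ at node $v$. Thus (7) and (9) give $\sum_vp_ve_v^2\le3$ and $\sum_vp_v^2e_v\le4$. Cauchy–Schwarz proves (3). ∎

### Proof of Lemma 2

Work on a range of stages $t_0\le t\le t_1$. For bounded complex sequences of functions, define

$$[\phi]=\sup_{t,s}\mathbb E\Big[\sum_{i=t}^{t_1-1}|\phi_i(X_i)|\ \Big|\ X_t=s\Big],\qquad\|f\|=\max\big\{\sup|f|,\ [(f_t-K_tf_{t+1})_t]\big\},$$

where $X$ follows $K$. The kernel $D_t=K_t'-K_t$ has total mass zero, so

$$|D_tf_{t+1}(s)|\le\delta\,\mathbb E\big[|f_{t+1}(X_{t+1})-f_t(s)|\ \big|\ X_t=s\big].$$

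Apply Lemma 1 from each starting state to the real and imaginary parts of $f/\|f\|$. This gives

$$[(D_tf_{t+1})_t]\le12\delta\Lambda_{t_1-t_0}\|f\|\le\|f\|/2. \tag{10}$$

If $f_t=\phi_t+K_t'f_{t+1}$, then $f_t-K_tf_{t+1}=\phi_t+D_tf_{t+1}$. Unrolling this identity and using (10) gives $\|f\|\le\sup|f_{t_1}|+[\phi]+\|f\|/2$. Hence

$$\|f\|\le2\sup|f_{t_1}|+2[\phi].$$

Taking $\phi=0$ proves the third claim.

Taking $f=V'$ on stages $\mathcal T,\dots,H$ gives $\|V'\|\le2(1+\delta)R_{\mathcal T}\le3R_{\mathcal T}$. For $\mathcal T=0$, this proves the first claim.

Finally, $V'_{\mathcal T}-V_{\mathcal T}$ is the expected sum, under $K$, of $\bar r_t'-\bar r_t+D_tV'_{t+1}$ over $t\ge\mathcal T$. It vanishes when $\mathcal T=H$. Otherwise, (10) bounds its modulus by $\delta R_{\mathcal T}+36\delta\Lambda_{H-\mathcal T}R_{\mathcal T}$, which proves the second claim. ∎

### Proof of Lemma 3

The trajectory likelihood ratio has second moment at most $(1+\Delta^2)^H$. Cauchy–Schwarz gives $p'^2\le pe^{\Delta^2H}$, which is the first bound. We prove the second in five steps.

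*Step 1: the potential.* Fix $0<\iota<1$. Let $W_H$ equal $1$ on the given set and $\iota$ elsewhere, and let $W_t=K_tW_{t+1}$.

Let $X$ be the $K'$-chain conditioned to end in the set. It is a Markov chain, with kernels $Q_t$, and $\mathbb E$ refers to it. Put $j_t=\mathrm{KL}(Q_t(X_t,\cdot)\|K_t'(X_t,\cdot))$. Let $j_*$ be the relative entropy of the conditioned initial law with respect to the original one. The chain rule gives

$$j_*+\sum_t\mathbb Ej_t=\log(1/p')\le\ell. \tag{11}$$

The process $Y_t=\log W_t(X_t)$ is bounded, and $Y_H=0$. For $q>0$ and independent copies $Y^1,Y^2,\dots$, define

$$\Phi_t=\sum_{k\ge1}\frac{(1+q)^{-k}}k\ \mathbb E\min_{i\le k}Y_t^i.$$

The weights sum to $\log(1+1/q)$. We will use the entropy inequality $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi$. Bounding each minimum by the first copy and applying this inequality to $Y_0$ gives

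$$\Phi_H=0,\qquad\Phi_0\le\log(1+1/q)\,\big(j_*+\log(p+\iota)\big). \tag{12}$$

*Step 2: the two lowest copies.* Fix $t$. Write $Z=Y_{t+1}$, $I=Z-Y_t$ and $b=\mathbb E[I\mid X_t]$. Breaking ties with independent randomness, write $Y_t=y(U)$, where the rank $U$ is uniform on $[0,1]$ and $y$ is nondecreasing.

Among $k$ copies, the lowest rank has density $k(1-u)^{k-1}$. The two lowest ranks $u<u'$ have joint density $k(k-1)(1-u')^{k-2}$. Summed against the weights in $\Phi_t$, these densities become $(u+q)^{-1}$ and $(u'+q)^{-2}$.

Let $Z,Z'$ be the next values of these two copies. They are independent given the ranks. The new minimum is at most $Z-(Z-Z')_+$, and Jensen's inequality gives

$$\mathbb E[(Z-Z')_+\mid Z,u,u']\ge(Z-y(u'))_+-\mathbb E[b_+\mid U=u'].$$

Define

$$\chi(u,z)=(u+q)\int_u^1\frac{(z-y(u'))_+}{(u'+q)^2}\,du',$$

so that $0\le\chi(u,z)\le(z-y(u))_+$. Put $\bar\chi=\mathbb E[\chi(U,Z)\mid X_t,U]$. After integration over $u<u'$, the term containing $b_+$ has weight $u'/(u'+q)^2\le1/(u'+q)$. Hence

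$$\Phi_{t+1}-\Phi_t\le\mathbb E\,\frac{b+b_+-\bar\chi}{U+q}\le\mathbb E\,\frac{(2b-\bar\chi)_+}{U+q}. \tag{13}$$

*Step 3: which transitions contribute.* Condition on $(X_t,U)$. Regard $I$, $\chi=\chi(U,Z)$ and $\xi=e^{I/2}-1$ as functions of the next state. Write $\mathbb E_K$ and $\mathbb E_{K'}$ for integration against the two unconditioned kernels.

Since $\mathbb E_Ke^I=1$, we have $\mathbb E_K\xi=-\frac12\mathbb E_K\xi^2$. Using $|\xi|=2\xi_+-\xi$,

$$\mathbb E_{K'}\xi\le\mathbb E_K\xi+\Delta\mathbb E_K|\xi|=\mathbb E_K\big[2\Delta\xi_+-(1-\Delta)\xi^2/2\big].$$

Because $\chi=0$ when $I\le0$, we also have $e^{I/2-\chi/4}-1\le\xi-(1-e^{-\chi/4})$. Apply the entropy inequality to $I/2-\chi/4$, and use $\log a\le a-1$. This yields

$$2b-\bar\chi\le4j_t+4\,\mathbb E_K\Big[2\Delta\xi_+-(1-\Delta)\big(\xi^2/2+1-e^{-\chi/4}\big)\Big].$$

Put $\eta=10\Delta\le1/10$. Where the bracket is positive, $0<\xi<4\Delta/(1-\Delta)$, and so $0<I\le2\xi\le\eta$. In this range $\xi\le I$ and $(1-\Delta)(1-e^{-\chi/4})\ge\chi/5$. Positivity therefore also forces $\chi\le\eta I$. Thus

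$$(2b-\bar\chi)_+\le4j_t+8\Delta\,\mathbb E_K\big[I\,\mathbf 1\{0<I\le\eta,\ \chi\le\eta I\}\big]. \tag{14}$$

*Step 4: domination.* Insert (14) into (13), and replace $K_t$ by $\nu_t$. For a fixed next state with log-value $z$, we must bound

$$\Theta(z)=\int_0^1f\,\mathbf 1\{0<f\le\eta,\ \chi(u,z)\le\eta f\}\,\frac{du}{u+q},\qquad f=(z-y(u))_+.$$

Substitute $v=\log(u+q)$. Then $f$ is nonincreasing in $v$, and

$$\chi=\int_v^{\log(1+q)}e^{v-v'}f(v')\,dv'.$$

For $r=\eta2^{-i}$ with $i\ge0$, the set $\{v:r/2<f(v)\le r\}$ is an interval. If $v$ lies in this interval at distance $\tau$ from its right endpoint, then $\chi\ge\frac12f(v)(1-e^{-\tau})$. The condition $\chi\le\eta f$ thus implies $1-e^{-\tau}\le2\eta$, and hence $\tau\le3\eta$.

This interval contributes at most $3\eta r$ to $\Theta(z)$. Summing over $i$ gives $\Theta(z)\le6\eta^2=600\Delta^2$. Therefore

$$\Phi_{t+1}-\Phi_t\le\frac4q\,\mathbb Ej_t+4800\,\Delta^3d.$$

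*Step 5: summation.* Sum over $t$, and use (11), (12) and $\log(1+1/q)\le1/q$. We obtain

$$\log(1+1/q)\,\log\frac1{p+\iota}\le\frac{4\ell}q+4800x.$$

Take $q=\ell/x$ and let $\iota\downarrow0$. ∎
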